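# The Minimax Regret of Learning Pure Nash Equilibria in Black-Box Games with Matérn Utilities

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how much regret is unavoidable when a pure Nash equilibrium is learned from noisy utility queries and every query is charged the agents' total incentive to deviate. Han, Zhang and Chen (2024) obtain the single-agent rate $\tilde O(\sqrt{T\gamma_T})$ under a condition on their algorithm's search region. We drop that condition and study utilities in a Matérn-$\nu$ RKHS ball. We determine the minimax regret up to logarithms for all games when $\nu\le2$. We also determine it for every $\nu$ when there are two agents of dimension at most four, or when all agents have dimension at least $2\nu$. The rate has three regimes and depends on how the coordinates are divided among the agents, so the information gain $\gamma_T$ does not determine it. In one regime a new algorithm attains $\tilde O(\sqrt{T\gamma_T})$ unconditionally. In the other two, every algorithm is polynomially worse.

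## 1 Introduction

A Nash equilibrium (NE) is an action profile from which no agent wants to deviate. In a black-box game, an analyst looks for one by proposing profiles and observing noisy utilities. Han et al. (2024) charge each proposal the sum of the agents' best gains from deviating. Their algorithm ARISE confines its queries to a region of interest (ROI). Its regret is $\tilde O(\sqrt{T\gamma_T})$ once the confidence bounds on best responses computed inside the ROI agree with those computed on the whole space.

This condition removes a difficulty that ordinary optimization does not have. Testing a candidate requires querying deviations from it. A deviation that is nearly optimal for one agent may give another agent a large incentive to move, so the informative queries can be the expensive ones. We ask what can be achieved under the following assumption alone.

**Assumption 1.** There are $n\ge2$ agents, and agent $i$ acts in $[0,1]^{d_i}$ with $d_i\ge1$. Every utility has norm at most $B$ in the RKHS of a Matérn-$\nu$ kernel on $[0,1]^d$, where $d=\sum_i d_i$. A pure NE exists.

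**Our Results and Implications.** Let $d_{\min}$ and $d_{\max}$ be the smallest and largest $d_i$. In the cases listed in the abstract, we prove that the minimax regret is

$$\tilde\Theta\big(T^{\kappa/(\kappa+1)}\big),\qquad \kappa=\max\Big\{1+\frac d\nu,\ \ 2+\frac{2d}{2\nu+d-d_{\max}},\ \ 2+\frac{d-d_{\min}}{\nu}\Big\}.\tag{1}$$

The first term is the price of finding a hidden equilibrium, and it gives $\sqrt{T\gamma_T}$. The second is the price of finding hidden profitable deviations. The third is the price of confirming that known deviations are profitable everywhere. In the remaining cases our upper and lower bounds differ only in the third term.

For all parameters, the minimax regret is polynomially above $T^{2/3}$ and polynomially below the explore-then-commit rate. We also show that the ROI condition cannot be dropped in the finite Bayesian model of Han et al.

## 2 Related Work

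### 2.1 Bayesian optimization approaches

For one Matérn objective, $\gamma_T=\tilde O(T^{d/(2\nu+d)})$ (Vakili et al., 2021). The resulting *information-gain rate* $T^{(\nu+d)/(2\nu+d)}$ is minimax optimal (Scarlett et al., 2017; Li and Scarlett, 2022). Our first lower-bound family adapts the hidden bump of Scarlett et al.

For games, Tay et al. (2023) bound the regret of *reported* profiles, which may differ from the queried ones. Zhang et al. (2025) extend their method to multiple fidelities. When queries are charged, the natural unconditional baseline estimates all utilities uniformly and then commits, at regret $\tilde O(T^{(2\nu+d)/(3\nu+d)})$. We know of no earlier lower bound specific to this setting.

Hu and Simchi-Levi (2026) show that states in kernel reinforcement learning must share one Sobolev norm budget, and use this in both upper and lower bounds. The same sharing underlies our Lemma 3, and our second family uses their packing of one bump per state cell. Our problem differs because the learner picks where to play, a single profile may be the only equilibrium, and all agents must be satisfied together.

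### 2.2 Other online learning problems

Costly information is the classical source of $T^{2/3}$ regret in partial monitoring (Bartók et al., 2014). Related effects occur in Stackelberg games (Donahue et al., 2024) and in uncoupled last-iterate learning (Fiegel et al., 2025).

If the gap is evaluated at *mixed* strategies, zero-sum matrix games admit cumulative gap $\tilde O(\sqrt T)$ (Hait et al., 2026; see also Abe et al., 2026). Mixing can hide an exploratory action from the opponent's best response. This is impossible when each pure profile is charged.

## 3 Preliminaries and Problem Setup

Let $\mathcal X=[0,1]^d$. Agent $i$ has utility $u_i$ and *partial maximum* $v_i(x_{-i})=\max_a u_i(a,x_{-i})$. The loss and the regret are

$$f(x)=\sum_{i=1}^n\big(v_i(x_{-i})-u_i(x)\big),\qquad R_T=\sum_{t=1}^Tf(x^t).$$

A query $x^t$ reveals every $u_i(x^t)$ with independent $\mathcal N(0,\sigma^2)$ noise, where $\sigma>0$. The minimax regret $R_T^*$ is the infimum over algorithms of the largest $\mathbb ER_T$ under Assumption 1. Constants $c,C$ depend only on the kernel, the dimensions, $B$ and $\sigma$. A tilde hides powers of $\log T$.

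Put $s=\nu+d/2$. The RKHS norm $\|\cdot\|$ is equivalent to the Sobolev $H^s$ norm, and functions extend to $\mathbb R^d$ with comparable norm (Wendland, 2005, Ch. 10). In particular $f\le C$. For a cube $Q$, let $E_g(Q)$ be the squared top-order $H^s$ seminorm of $g$ on $Q$. We use three standard facts.

- **(F1)** For disjoint cubes, $\sum_QE_g(Q)\le C\|g\|^2$.
- **(F2)** After a cube $Q$ of side $r$ is rescaled to the unit cube, $g$ is within $Cr^\nu E_g(Q)^{1/2}$ of a polynomial of degree less than $s$. This holds in supremum norm, and in $C^2$ norm if $\nu>2$. It follows from the Bramble–Hilbert lemma (Dupont and Scott, 1980) and Sobolev embedding.
- **(F3)** Let $h\le1$, and let $g$ be smooth with derivatives of each order $0\le j\le\lceil s\rceil$ bounded by $Ah^{-j}$ on $[-1,2]^d$. If its support there has volume $V$, then $\|g\|\le CAh^{-s}\sqrt V$. This follows by a cutoff and interpolation between $L^2$ and $H^{\lceil s\rceil}$.

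When one agent $i$ is singled out, we write $x=(a,y)$ with $a=x_i$ and $y=x_{-i}$. We then put $k=d_i$ and $D=d-d_i$.

**Example 1.** Fix a smooth $\psi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[3/4,\infty)$. Let $j$ be the agent who controls $y_1$, and set

$$u_i=-u_j=c_0\,\psi(y_1)(1-4a_1)+g(a,y).\tag{2}$$

All other utilities are zero. The unknown part $g$ is small and vanishes for $a_1\le1/2$. It decides which profiles $(0,y)$ are equilibria. However, it can be observed only where $a_1>1/2$, and there the loss is bounded below by a constant.

## 4 Algorithms

Fix $\rho=2^{-J}$ and $\epsilon=\rho^\nu$. Dyadic cubes of side $\rho$ are called *fine cells*. Boundaries are assigned so that the dyadic partitions are nested.

### 4.1 Local Estimation

Let $S$ be a nonempty subset of a cube. There are at most $C$ points $z_j\in S$ and functions $|\ell_j|\le2$ such that $p(x)=\sum_j\ell_j(x)p(z_j)$ on $S$ for all polynomials $p$ of degree less than $s$. To find them, take a basis of these polynomials restricted to $S$, maximize the absolute evaluation determinant within a factor of two, and apply Cramer's rule. This is a barycentric spanner (Awerbuch and Kleinberg, 2008).

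To *probe $S$ at accuracy $\eta$*, query each $z_j$ exactly $\lceil8\sigma^2\eta^{-2}\log(2nT^2)\rceil$ times. Round each agent's average to the nearest multiple $o_{ij}$ of $\eta$, and return $\hat u_i=\sum_j\ell_jo_{ij}$. Rounding makes all later choices functions of countably many possible records, so they are measurable.

By Lemma 1 below, a probe inside a fine cell has error at most $C_0\eta$ whenever $\eta\ge\epsilon$.

### 4.2 One-Sided Approximation of the Partial Maximum

Estimating $v_i$ uniformly is too expensive. We instead build a lower bound that is *valid everywhere* and *accurate on average*. Validity protects an isolated equilibrium from elimination, and average accuracy controls the regret.

Agent $i$ has a partition $\mathcal P_i$ of $[0,1]^{d-d_i}$ into dyadic cubes $P$ of sides $r_P\ge\rho$, called *columns*. Cutting each $[0,1]^{d_i}\times P$ into cubes of side $r_P$ gives a partition $\mathcal Q_i$ of $\mathcal X$. The procedure **Certify**$(i)$ has three steps.

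1. Probe every cube of $\mathcal Q_i$ at accuracy $\epsilon$. Choose $g$ with $\|g\|\le B$ that is within $\epsilon$ of agent $i$'s rounded averages at all these probe points.
2. Take a family $\mathcal W$ of fine cells containing an approximate best response of $g$ to every $y$, as in Lemma 2. Probe these cells at accuracy $\epsilon$.
3. Using the estimates from step 2, return
$$\mathrm{LCB}_i(y)=\sup\{\hat u_i(a,y)-C_0\epsilon:\ (a,y)\in\textstyle\bigcup\mathcal W\}.$$

Give column $P$ the capacity $\mathrm{cap}(P)=\epsilon^2r_P^{-2\nu}$. A probability distribution $\mu$ on $\mathcal X$ is *spread* if

$$\mu(x_{-i}\in P)\le\mathrm{cap}(P)\quad\text{for all }i\text{ and all }P\in\mathcal P_i.$$

Initially $\mathcal P_i$ is the uniform grid whose side $h_i$ is the largest power of $1/2$ with $h_i^{2\nu+d-d_i}\le\epsilon^2$. Then $h_i\ge\rho$, and the uniform distribution is spread.

### 4.3 ROI Reduction and Commitment

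To *filter at accuracy $\eta$*, keep in the ROI $\hat{\mathcal X}$ only the points satisfying

$$\mathrm{LCB}_i(x_{-i})\le\hat u_i(x)+C_0\eta\quad\text{for all }i,\tag{3}$$

where $\hat u_i$ comes from the latest probes in line 2 below.

**Algorithm 1: Certify And Spread for Equilibrium (CASE)**

1. Set $\hat{\mathcal X}=\mathcal X$, and run Certify$(i)$ for every $i$.
2. For $\eta=1,2^{-\nu},2^{-2\nu},\dots,\epsilon$: probe $\hat{\mathcal X}\cap Q$ at accuracy $\eta$ for every fine cell $Q$ meeting $\hat{\mathcal X}$, then filter at accuracy $\eta$.
3. Set $\mu=0$, and call a column *full* when its mass equals its capacity. While the total mass is below one and some $x\in\hat{\mathcal X}$ lies in no full column, add mass at $x$ until one of its $n$ columns is full or the total is one.
4. If the total is one, draw all remaining queries from $\mu$.
5. Otherwise split every full column into its dyadic children, run Certify$(i)$ for every $i$, filter at accuracy $\epsilon$, and return to line 3.

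The algorithm stops after $T$ queries. If a step cannot be carried out, it plays arbitrarily from then on.

**Remark 1.** Line 3 is the primal–dual vertex cover rule of Bar-Yehuda and Even (1981). Either the ROI supports a spread distribution, which is safe to play, or it is covered by columns of small total capacity, which are cheap to refine. CASE knows $T$ and the parameters of the class. We make no claim about its running time.

## 5 Theoretical Results

The norm bound in Assumption 1 is the usual worst-case counterpart of a Gaussian process (GP) prior. A pure NE is needed for sublinear regret, and Han et al. also assume one. All proofs are in the appendix. We begin with the estimates behind CASE.

**Lemma 1.** With probability at least $1-1/T$, every rounded average is within its accuracy $\eta$ of the true value. On this *clean event*, every probe inside a fine cell at accuracy $\eta\ge\epsilon$ has error at most $C_0\eta$, for a constant $C_0$.

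For $\nu\le2$, put $b^-=b^+=d-d_{\min}$. For $\nu>2$, put

$$b^-=d-d_{\min}+d_{\min}\frac{\nu-2}{s},\qquad b^+=d-d_{\min}+d_{\min}\frac{\nu-2}{s-2}.$$

**Lemma 2.** For every agent and every $g$ with $\|g\|\le B$, there is a family $\mathcal W$ of at most $C\rho^{-b^+}\log^{C}(2/\rho)$ fine cells with the following property. For each $y$, some $(a,y)\in\bigcup\mathcal W$ satisfies $g(a,y)\ge\max_{a'}g(a',y)-C\epsilon$.

**Lemma 3.** On the clean event, Certify$(i)$ returns a function with

$$0\le v_i(x_{-i})-\mathrm{LCB}_i(x_{-i})\le\Delta_i(x).$$

Here $\Delta_i(x)$ depends only on the column containing $x_{-i}$, and $\mathbb E_\mu\Delta_i\le C\epsilon$ for every spread $\mu$.

Our main results use the exponents

$$\kappa^\pm=\max\Big\{1+\frac d\nu,\ \ 2+\frac{2d}{2\nu+d-d_{\max}},\ \ 2+\frac{b^\pm}\nu\Big\}.$$

**Theorem 1.** Let $\nu>0$, and let $\rho$ be the largest power of $1/2$ with $\rho^\nu\le T^{-1/(\kappa^++1)}$. Under Assumption 1, CASE has $\mathbb ER_T=\tilde O\big(T^{\kappa^+/(\kappa^++1)}\big)$.

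Explore-then-commit corresponds to the value $2+d/\nu$, which is always larger than $\kappa^+$.

**Theorem 2.** For every $\nu>0$ and all large $T$, $R_T^*\ge c\,T^{\kappa^-/(\kappa^-+1)}$. The bounds given by the second and third terms of $\kappa^-$ hold even for the zero-sum games of Example 1.

Together the theorems give the optimal rate.

**Corollary 1.** The minimax regret is given by (1) in each of these cases:

- (a) $\nu\le2$;
- (b) $n=2$ and $d_1,d_2\le4$;
- (c) $d_{\min}\ge2\nu$.

They also show when learning an equilibrium is as easy as optimization.

**Corollary 2.** The information-gain rate is attainable up to logarithms if $d_{\min}\ge2\nu$, and is unattainable if $d_{\min}<\nu$. In the cases of Corollary 1, it is attainable exactly when

$$d_{\min}\ge\nu\quad\text{and}\quad d(d-d_{\max})\ge\nu(2\nu+d-d_{\max}).$$

**Remark 2.** Formula (1) cannot hold for all parameters. With $\nu>2$ and sufficiently many scalar agents, the third term dominates and $b^->d-d_{\min}$. The reason is that a smooth utility can have a best response that oscillates rapidly, and the learner must check its whole graph.

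Finally, costly deviations also occur in the model of Han et al., which has finitely many profiles and independent centered GP utilities.

**Proposition 1.** There are $c,p>0$ such that, for every large $T$, some kernel on a $9\times9$ two-agent game has $\gamma_T=O(\log T)$ and the following property. Draw both utilities independently from the centered GP. For every algorithm, with probability at least $p$, the game has a unique pure NE and $R_T\ge cT^{2/3}$.

**Remark 3.** This does not contradict the conditional guarantee of Han et al. It shows that no algorithm has a high-probability $\tilde O(\sqrt{T\gamma_T})$ bound, uniformly over kernels, from the existence of an equilibrium alone.

## 6 Rates on Example Games

The table lists exponents of $T$, computed from Corollary 1. Dimensions $(1,1)$ and $(2,2)$ are those of the Saddle and Hotelling benchmarks of Han et al.

| Dimensions | $\nu$ | Information gain | Minimax | Explore-then-commit |
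|---|---|---|---|---|
| $(1,1)$ | $1/2$ | $5/6$ | $5/6$ | $6/7$ |
| $(1,1)$ | $3/2$ | $7/10$ | $3/4$ | $10/13$ |
| $(1,1)$ | $5/2$ | $9/14$ | $8/11$ | $14/19$ |
| $(2,2)$ | $3/2$ | $11/14$ | $11/14$ | $14/17$ |
| $(1,3)$ | $3/2$ | $11/14$ | $4/5$ | $14/17$ |
| $(1,1,1)$ | $3/2$ | $3/4$ | $10/13$ | $4/5$ |

**Discussion.** The three terms of (1) are strictly dominant in the first, second and last rows, respectively. The fourth and fifth rows have the same kernel and domain but different rates. For two scalar agents, the information-gain rate is attainable exactly when $\nu\le(\sqrt{17}-1)/4\approx0.78$.

## 7 Conclusions

When every query is charged, the cost of learning a pure equilibrium depends on the agents' individual dimensions as well as on the kernel. We have identified three obstacles and given one algorithm that matches all of them in the cases of Corollary 1.

For $\nu>2$, our bounds do not match when the third term of $\kappa^+$ strictly dominates. Improving the exponent in Lemma 2 from $b^+$ to $b^-$ would close this gap with the same algorithm. A computationally efficient version of CASE is also open.

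## Appendix A: Proofs of the Upper Bound

### A.1 Proof of Lemma 1

Given the past, an unrounded average misses its mean by more than $\eta/2$ with probability at most $1/(nT^2)$. Rounding adds at most $\eta/2$, and there are at most $nT$ averages. A union bound gives the first claim.

A probe reproduces polynomials and has bounded coefficients. So if $S$ lies in a cube $Q$ of side $r$, (F2) gives, for every $w$ in the RKHS,

$$\Big|w(x)-\sum_j\ell_j(x)w(z_j)\Big|\le Cr^\nu E_w(Q)^{1/2}\quad\text{on }S.\tag{4}$$

Taking $w=u_i$ and $r=\rho$ bounds the error of the probe by $C(\eta+\epsilon)\le C_0\eta$. ∎

### A.2 Proof of Lemma 2

We first prove a version of Dudley's (1974) approximation of convex bodies, using Minty's (1962) change of variables.

**Claim.** Let $G(\alpha,\beta)$ be defined for $\alpha$ in any set and $\beta$ in an open or closed unit cube of dimension at most $D$. Suppose $G$ is $C^2$ in $\beta$, with gradient and Hessian norms at most $\Lambda$. For $0<t\le1$, there are at most $Ct^{-D}$ pairs $(\alpha',\beta')$ such that, whenever $\alpha$ maximizes $G(\cdot,\beta)$, one of them satisfies

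$$|\beta-\beta'|\le2t,\qquad G(\alpha',\beta)\ge G(\alpha,\beta)-\Lambda t^2.$$

*Proof.* Assign to each maximizing pair the point $z=\beta+\nabla_\beta G(\alpha,\beta)/(2\Lambda)$. These points lie in a bounded cube. Cut it into $Ct^{-D}$ pieces of diameter at most $t$, and keep one pair from each occupied piece.

Consider two maximizing pairs in the same piece, with gradients $\zeta,\zeta'$. Optimality of both pairs and Taylor's theorem give

$$\begin{aligned}0\le G(\alpha,\beta)-G(\alpha',\beta)&\le[G(\alpha,\beta)-G(\alpha,\beta')]+[G(\alpha',\beta')-G(\alpha',\beta)]\\&\le\langle\zeta-\zeta',\beta-\beta'\rangle+\Lambda|\beta-\beta'|^2\\&=2\Lambda\langle z-z',\beta-\beta'\rangle-\Lambda|\beta-\beta'|^2.\end{aligned}$$

The last expression is at most $\Lambda t^2$, and its nonnegativity forces $|\beta-\beta'|\le2t$. ∎

**The case $\nu\le2$.** Extend $g$ to $\mathbb R^d$, and let $G$ be its Fourier truncation to $|\omega|\le1/\rho$. By Cauchy–Schwarz,

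$$|g-G|\le C\Big(\int_{|\omega|>1/\rho}|\omega|^{-2s}d\omega\Big)^{1/2}\le C\epsilon.$$

Similarly, the gradient and Hessian of $G$ are bounded by

$$C\Big(\int_{|\omega|\le1/\rho}(1+|\omega|^2)^{2-s}d\omega\Big)^{1/2}\le\Lambda:=C\rho^{\nu-2}\sqrt{\log(2/\rho)}.$$

Apply the claim with $(\alpha,\beta)=(a,y)$ and $t=\sqrt{\epsilon/\Lambda}\le\rho$. Let $\mathcal W$ consist of the fine cells within distance $2\rho$ of a selected pair. It has the required property and at most $C\rho^{-D}\log^C(2/\rho)$ cells. Finally, $D\le b^+$.

**The case $\nu>2$.** We combine an adaptive partition (Birman and Solomyak, 1967) with Yomdin's (1987) reparametrization method. We need the cellular Yomdin–Gromov lemma (Binyamini and Novikov, 2021):

> Let $Z\subset[0,1]^\ell$ and $F:Z\to[0,1]$ be semialgebraic. Then $Z$ is the union of the images of finitely many maps $\Phi$, each defined on a product of open unit intervals and points. Both $\Phi$ and $F\circ\Phi$ are $C^2$ with bounded $C^2$ norm. The $j$-th coordinate of $\Phi$ depends only on the first $j$ variables and is strictly increasing in the $j$-th.

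For a polynomial $p$ of degree less than $s$ on the unit cube, put

$$m_p(y)=\max_ap(a,y),\qquad F_p=m_p-p,\qquad Z_p=\{F_p\le1\}.$$

Apply the lemma once to this whole family. Order the variables as the coefficients of $p$, mapped to $(0,1)$ by a semialgebraic bijection, then $y$, then $a$. Fixing the coefficients fixes the first variables of each chart. Hence every $Z_p$ is covered by at most $C$ charts of the form

$$\Phi(\alpha,\beta)=\big(a(\alpha,\beta),\,y(\beta)\big),$$

where $\Phi$ and $F_p\circ\Phi$ have $C^2$ norm at most $C$, independently of $p$.

Starting from $\mathcal X$, split a dyadic cube $Q$ of side $r$ whenever

$$r>\rho\quad\text{and}\quad r^\nu E_g(Q)^{1/2}>\epsilon(r/\rho)^2.$$

Every leaf has $r^\nu E_g(Q)^{1/2}\le C\epsilon(r/\rho)^2$. For leaves of side $\rho$, this follows from (F1). By (F2), on a rescaled leaf we can therefore write

$$g=A(p+w),\qquad A=C\epsilon(r/\rho)^2,\qquad\|w\|_{C^2}\le1/2.$$

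Every point of the leaf at which $a$ is a best response to $y$ lies in $Z_p$, because $|w|\le1/2$. On each chart, the function

$$G=(g-Am_p)\circ\Phi=A(w\circ\Phi-F_p\circ\Phi)$$

has $C^2$ norm at most $CA$. It differs from $g\circ\Phi$ by a function of $\beta$ alone. So best responses of $g$ in the chart's image give maximizing pairs of $G$.

Apply the claim with $t=\rho/r$. The loss is at most $CAt^2\le C\epsilon$. In the original coordinates, $\Phi(\alpha',\beta)$ is within $C\rho$ of $\Phi(\alpha',\beta')$. Thus the fine cells within $C\rho$ of the selected points suffice, and the leaf needs at most $C(r/\rho)^D$ of them.

A split cube of side $r$ has $E_g(Q)>(\rho/r)^{2\nu-4}$. By (F1), there are at most $C\min\{r^{-d},(r/\rho)^{2\nu-4}\}$ leaves of side $r$. Summing over dyadic $r$ gives

$$|\mathcal W|\le C\rho^{-D}\sum_r\min\{r^{-k},\ r^{D+2\nu-4}\rho^{4-2\nu}\}\le C\rho^{-D-k(\nu-2)/(s-2)},$$

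since the two geometric sequences cross at $r=\rho^{(\nu-2)/(s-2)}$. With $D=d-k$, the quantity $D+k(\nu-2)/(s-2)$ decreases in $k$, so it is at most $b^+$. ∎

### A.3 Proof of Lemma 3

On the clean event, $u_i$ is an admissible choice of $g$, so the procedure is well defined. Lemma 1 gives $\mathrm{LCB}_i\le v_i$.

Let $w=g-u_i$. Then $\|w\|\le2B$, and $|w|\le2\epsilon$ at the probe points of step 1. Let $E_P$ be the sum of $E_w(Q)$ over the cubes of $\mathcal Q_i$ above column $P$. By (F1), $\sum_PE_P\le C$. By (4), $|w|\le C(\epsilon+r_P^\nu\sqrt{E_P})$ above $P$.

For $y\in P$, the point $(a,y)$ supplied by Lemma 2 has

$$u_i(a,y)\ge v_i(y)-C\epsilon-2\sup_{a'}|w(a',y)|.$$

Also $\mathrm{LCB}_i(y)\ge u_i(a,y)-2C_0\epsilon$. We may therefore take $\Delta_i=C(\epsilon+r_P^\nu\sqrt{E_P})$ above $P$. For spread $\mu$, Jensen's inequality gives

$$\mathbb E_\mu\big[r_P^\nu\sqrt{E_P}\big]\le\Big(\sum_P\mathrm{cap}(P)\,r_P^{2\nu}E_P\Big)^{1/2}\le C\epsilon.\qquad∎$$

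### A.4 Proof of Theorem 1

The complement of the clean event contributes $O(1)$ to the expected regret. We work on the clean event.

**Filtering.** An equilibrium $x^*$ always satisfies (3), because $\mathrm{LCB}_i(x^*_{-i})\le v_i(x^*_{-i})=u_i(x^*)$. Every point surviving a filter at accuracy $\eta$ satisfies

$$f(x)\le2nC_0\eta+\sum_i\Delta_i(x).\tag{5}$$

**Line 2.** The pass at accuracy $\eta$ makes $\tilde O(\eta^{-2})$ queries per fine cell, all in the current ROI. Each costs at most $C\eta+\sum_i\Delta_i$. This follows from (5) for the previous pass, or from $f\le C$ in the first pass.

The functions $\Delta_i$ are constant on fine cells, and the uniform distribution is spread for the initial partitions. By Lemma 3, the pass costs $\tilde O(\rho^{-d}\eta^{-2}(\eta+\epsilon))$. All passes together cost $\tilde O(\epsilon^{-1-d/\nu})$.

**Number of refinements.** Line 3 terminates because each addition of mass fills a new column or brings the total to one. Suppose it ends with total mass below one. The columns of each agent are disjoint, so

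$$\sum_{P\in\mathcal P_i\text{ full}}\mathrm{cap}(P)<1\quad\text{for every }i.\tag{6}$$

Columns of side $\rho$ have capacity one. Hence all full columns are larger and can be split. One of the $n$ columns containing $x^*$ is full, so line 5 is executed at most $nJ$ times.

**Cost of certification.** Initially $|\mathcal Q_i|=h_i^{-d}$. By (6), one execution of line 5 increases $|\mathcal Q_i|$ by at most

$$2^d\sum_{P\in\mathcal P_i\text{ full}}r_P^{-d_i}\le2^d\max_{\rho\le r\le h_i}\epsilon^{-2}r^{2\nu-d_i}\le2^d\max\{\rho^{-d_i},h_i^{-d}\}.$$

The last step evaluates the two endpoints and uses the definition of $h_i$.

Since $n\ge2$, we have $d_i\le d-d_{\min}\le b^+$. We also have $h_i^{-d}\le C\epsilon^{-2d/(2\nu+d-d_{\max})}$. Together with Lemma 2 and $J=O(\log T)$, this shows that all calls to Certify use

$$\tilde O\big(\epsilon^{-2-2d/(2\nu+d-d_{\max})}+\epsilon^{-2-b^+/\nu}\big)$$

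queries. Each costs at most $C$.

**Commitment.** The distribution in line 4 is spread and supported on the ROI. By (5) and Lemma 3, $\mathbb E_\mu f\le C\epsilon$.

In total, $\mathbb ER_T\le\tilde O(\epsilon^{-\kappa^+})+CT\epsilon$. The choice of $\rho$ completes the proof. ∎

## Appendix B: Proofs of the Lower Bounds and Corollaries

### B.1 Two Auxiliary Lemmas

**Lemma 4.** Fix an algorithm and priors $\pi_0,\dots,\pi_M$ over games. For $1\le m\le M$, let $S_m,I_m$ be sets of profiles. Suppose each profile lies in at most $q$ of the $S_m$ and at most $q$ of the $I_m$, where $M\ge8q$. Let $N_0\ge1$ be an integer, and assume the following for every $m\ge1$.

- (a) Under $\pi_m$, almost surely $f\ge\delta$ outside $S_m$, and $f\ge\lambda$ on $I=\bigcup_{m'}I_{m'}$.
- (b) Stop the history when the $(N_0+1)$-th query in $I_m$ has been chosen but not answered, or at the horizon. The KL divergence of its law under $\pi_m$ from its law under $\pi_0$ is at most $1/8$.

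Put $N=\lfloor MN_0/(4q)\rfloor$. Then for some $m\ge1$, with probability at least $1/4$ under $\pi_m$,

$$R_T\ge\min\{\delta T/2,\ \lambda N\}.$$

If $N\ge T$, the right side can be replaced by $\delta T/2$.

*Proof.* Let $\tau$ be the time of the $N$-th query in $I$, or $T$ if there is none. Let $A_m$ be the event that, up to time $\tau$, at most $N_0$ queries lie in $I_m$ and at most $T/2$ lie in $S_m$.

On any history, $A_m$ fails for at most $qN/N_0+2q\le M/2$ indices. Hence some $A_m$ has probability at least $1/2$ under $\pi_0$. This event is determined by the stopped history in (b). By Pinsker's inequality, it has probability at least $1/4$ under $\pi_m$.

On $A_m$, the regret is at least $\delta T/2$ if $\tau=T$, and at least $\lambda N$ otherwise. If $N\ge T$, then $\tau=T$. ∎

Games drawn from $\pi_0$ need not have an equilibrium.

To check (b), we use the chain rule. For two fixed games, the divergence is the expected sum of $\sum_i(u_i-u_i')^2/(2\sigma^2)$ over the answered queries, with the expectation taken under the first game. Suppose $\pi_m$ and $\pi_0$ can be coupled so that the games agree outside $I_m$ and differ by $O(\epsilon)$ inside it. Convexity of the divergence then gives (b) with

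$$N_0=\lfloor c\,\epsilon^{-2}\rfloor.\tag{7}$$

**Lemma 5.** In (2), fix $c_0>0$ so that the first summand has norm at most $B/2$. Suppose $\|g\|\le B/2$, $|g|\le c_0/2$, and $g=0$ for $a_1\le1/2$. Put $\bar g(y)=\max_ag(a,y)\ge0$. Then

$$f(a,y)\ge\tfrac14\bar g(y)+\tfrac{c_0}2\mathbf 1\{a_1>1/2\}.$$

If $\bar g(y^*)=0$ and $y_1^*\le1/2$, then $(0,y^*)$ is an NE, so Assumption 1 holds.

*Proof.* Since $u_i+u_j=0$, we have $f=v_i+v_j$.

The action $a=0$ gives $v_i\ge c_0\psi(y_1)$. A maximizer of $g(\cdot,y)$ gives $v_i\ge\bar g(y)-3c_0\psi(y_1)$. Hence $4v_i\ge\bar g(y)$.

If $a_1\le1/2$, the choice $y_1=0$ gives $v_j\ge0$. Otherwise, the choice $y_1=1$ gives $v_j\ge c_0/2$.

For the last statement, $u_i(a,y^*)\le0=u_i(0,y^*)\le u_i(0,y)$ for all $a$ and $y$. ∎

### B.2 Proof of Theorem 2

We give one family for each term of $\kappa^-$. In any dimension, $\phi$ denotes a fixed smooth $[0,1]$-valued function that equals one on $\|x\|_\infty\le1/2$ and is supported in $\|x\|_\infty<1$. Distances in this proof are in the supremum norm. The scales $\rho,h$ are chosen afresh and tend to zero as $T$ grows. The constant $c_1>0$ is sufficiently small.

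**Family 1: a hidden equilibrium.** Let $\epsilon=c_1\rho^\nu$. Choose $M\asymp\rho^{-d}$ points $x^m\in[0,1/4]^d$ that are $2\rho$-separated. Let $\xi_1,\xi_2$ be the first coordinates of agents 1 and 2. Game $m$ is

$$u_1=\epsilon\cos\big(2\pi(\psi(\xi_1)-\psi(\xi_2))\big),\qquad u_2=-u_1+2\epsilon\,\phi\Big(\frac{x-x^m}\rho\Big),$$

with all other utilities zero. Game $0$ omits the bump. The norm bound follows from (F3).

On the support of the bump, $u_1=\epsilon$. Thus both utilities attain their global maximum $\epsilon$ at $x^m$, which is an NE. Either agent can make the cosine equal to $1$ or $-1$, so $f\ge2\epsilon$ outside the bump.

Apply Lemma 4 with $S_m=I_m$ the support of the bump, $q=1$, $\delta=2\epsilon$ and $\lambda=0$. By (7), $N\asymp\rho^{-d-2\nu}$. Choosing $\rho\asymp T^{-1/(2\nu+d)}$ with $N\ge T$ gives $R_T^*\ge cT^{(\nu+d)/(2\nu+d)}$, which is the bound for the first term.

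The other two families have the form (2), with $I_m\subset\{a_1>1/2\}$ and $\bar g\ge\epsilon$ outside $S_m$. By Lemma 5, condition (a) then holds with $\delta=\epsilon/4$ and $\lambda=c_0/2$. If $N\asymp\epsilon^{-\theta}$, the choice $\epsilon\asymp T^{-1/(\theta+1)}$ gives

$$R_T^*\ge cT^{\theta/(\theta+1)}.\tag{8}$$

**Family 2: hidden deviations.** Single out an agent with $k=d_{\max}$. Let $1/h$ be an integer, and put

$$\epsilon=c_1h^{\nu+D/2},\qquad Y=h\mathbb Z^D\cap[0,1]^D.$$

Fix a $2h$-separated set $H\subset[3/4,1]^k$ with $|H|\asymp h^{-k}$. Draw independent uniform points $a^w\in H$ for $w\in Y$. The prior $\pi_0$ uses

$$g(a,y)=\epsilon\sum_{w\in Y}\phi\Big(\frac{a-a^w}h\Big)\phi\Big(\frac{y-w}h\Big).$$

For each $m\in Y$ with $m_1\le1/2$, the prior $\pi_m$ omits the term $w=m$. There are $M\asymp h^{-D}$ such priors.

The terms overlap at most $2^D$ times, and their total support has volume $O(h^k)$. By (F3), $\|g\|\le C\epsilon h^{-s+k/2}=Cc_1$.

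Under $\pi_m$ we have $\bar g(m)=0$, so an NE exists. Put

$$S_m=\{(a,y):\|y-m\|_\infty<h\},\qquad I_m=S_m\cap\{a_1>1/2\},\qquad q=2^D.$$

Outside $S_m$, the point $y$ is within $h/2$ of a grid point other than $m$, so $\bar g(y)\ge\epsilon$.

To check (b), condition on all $a^w$ with $w\ne m$. The game under $\pi_m$ is now fixed. The $|H|$ possible games under $\pi_0$ differ from it by at most $\epsilon$, on pairwise disjoint subsets of $I_m$. Average the chain rule over these games, always taking the expectation under the fixed game. By convexity, the divergence is at most $C\epsilon^2N_0/|H|$.

We may therefore take $N_0\asymp h^{-k}\epsilon^{-2}$. This gives

$$N\asymp h^{-d}\epsilon^{-2}\asymp\epsilon^{-2-2d/(2\nu+d-d_{\max})},$$

and (8) yields the second term.

**Family 3: a missing deviation.** For $\nu\le1$, the third term is at most the first, so assume $\nu>1$. Single out an agent with $k=d_{\min}$, so that $k\le D$. Let $\epsilon=c_1\rho^\nu$. Game $m$ uses

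$$g_m(a,y)=\psi(a_1)\big[\epsilon-W(a,y)-\epsilon\chi_m(a,y)\big],$$

with $\chi_0=0$. We will construct $W\ge0$ and $M\asymp\rho^{-b^-}$ functions $\chi_m$ with values in $[0,1]$ such that:

1. Every $y$ has a response $a^\circ(y)\in[3/4,1]^k$ with $W(a^\circ(y),y)=0$.
2. The $\chi_m$ have disjoint supports.
3. There is $y^m\in[0,1/2]^D$ such that $W(a,y^m)<\epsilon$ implies $\chi_m(a,y^m)=1$.
4. $\|g_m\|\le Cc_1$.

Properties 3 and 4 give $\bar g_m(y^m)=0$ and the hypotheses of Lemma 5. Put

$$S_m=\{(a,y):\chi_m(a^\circ(y),y)>0\},\qquad I_m=\{\chi_m>0,\ a_1>1/2\}.$$

By property 2, we may take $q=1$. By property 1, $\bar g_m\ge\epsilon$ outside $S_m$. Now (7) gives $N\asymp\epsilon^{-2-b^-/\nu}$, and (8) yields the third term. It remains to construct $W$ and $\chi_m$.

*For $1<\nu<2$,* choose $M\asymp\rho^{-D}$ points $y^m\in[0,1/2]^D$ that are $2\rho$-separated. Set

$$W=2c_1\sum_{l\le k}(1-a_l),\qquad\chi_m=\phi\Big(\frac{a-\mathbf 1}\rho\Big)\phi\Big(\frac{y-y^m}\rho\Big).$$

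Properties 1 and 2 hold with $a^\circ=\mathbf 1$. If $W<\epsilon$, then $\|a-\mathbf 1\|_\infty<\rho^\nu/2\le\rho/2$, which gives property 3. Property 4 follows from (F3).

*For $\nu\ge2$,* put $L=\rho^{-(\nu-2)/s}$. Then $L\ge1$ and $L\rho\to0$. Set

$$W=\epsilon\rho^{-2}\sum_{l\le k}\sin^2\big(4\pi(a_l-Ly_l)\big).$$

Property 1 holds because $W$ vanishes whenever $a-Ly_{1:k}\in\frac14\mathbb Z^k$.

Let $y^m$ range over all points with the following coordinates. For $l\le k$,

$$y_l=\frac{j_l/4+2\rho j_l'}L,\qquad\text{with integers }0\le j_l<L\text{ and }0\le j_l'\le\frac1{16\rho}.$$

For $l>k$, take $y_l\in2\rho\mathbb Z\cap[0,1/2]$. These points lie in $[0,1/2]^D$, and their number is $M\asymp L^k\rho^{-D}=\rho^{-b^-}$. Define

$$\chi_m(a,y)=\phi\Big(\frac{y-y^m}\rho\Big)\sum_{z\in\frac14\mathbb Z^k}\phi\Big(\frac{a-Ly^m_{1:k}-z}\rho\Big).$$

If two indices differ in some $j_l'$, their centers in $a_l$ are at least $2\rho$ apart modulo $1/4$. Otherwise, their centers in $y$ are at least $\min\{1/(4L),2\rho\}=2\rho$ apart. This proves property 2.

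We have $|\sin4\pi t|\ge8\,\mathrm{dist}(t,\frac14\mathbb Z)$. So $W(a,y^m)<\epsilon$ puts $a$ within $\rho/8$ of $Ly^m_{1:k}+\frac14\mathbb Z^k$, which proves property 3.

Finally, (F3) gives

$$\|\psi W\|\le C\epsilon\rho^{-2}L^s=Cc_1,\qquad\|\epsilon\psi\chi_m\|\le C\epsilon\rho^{-\nu}=Cc_1,\qquad\|\epsilon\psi\|\le Cc_1.$$

This proves property 4. ∎

### B.3 Proofs of Corollaries 1 and 2

Case (a) of Corollary 1 is immediate. For $\nu>2$,

$$d-d_{\min}\le b^-\le b^+=d\Big(1-\frac{d_{\min}}{2\nu+d-4}\Big).$$

It therefore suffices to show that $2+b^+/\nu$ is at most one of the other two terms.

In case (b), the second term equals $2+\frac d\nu\big(1-\frac{d_{\min}}{2\nu+d_{\min}}\big)$. It is at least $2+b^+/\nu$ because $d-4\le d_{\min}$.

In case (c), $d\ge4\nu$, so $d-b^+\ge\frac23d_{\min}>\nu$. Hence the first term exceeds the third. This proves Corollary 1.

The information-gain rate corresponds to the first term of (1). Comparing it with the third and second terms gives the two inequalities of Corollary 2. Both hold if $d_{\min}\ge2\nu$, since then $d-d_{\max}\ge2\nu$ and $d\ge4\nu$. If $d_{\min}<\nu$, then $\kappa^-\ge2+(d-d_{\min})/\nu>1+d/\nu$, and Theorem 2 applies. ∎

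### B.4 Proof of Proposition 1

Let both action sets be $\{0,\dots,8\}$, and put $\epsilon=T^{-1/3}$. Take the diagonal kernel with variance $1$ at $(0,0)$ and variance $\epsilon^2$ elsewhere. Then $\gamma_T\le\frac{81}2\log(1+T/\sigma^2)$.

Define a reference game by

$$u_1(j,j)=u_2(j,j)=\epsilon,\qquad u_1(0,j)=2\epsilon\qquad(1\le j\le8),$$

together with $u_1(0,0)=-1$ and $u_2(0,0)=1$. All other entries are zero. Game $m\in\{1,\dots,8\}$ changes $u_1(0,m)$ to $0$. Obtain $\pi_0,\dots,\pi_8$ from these games by perturbing each entry independently and uniformly by at most a quarter of its prior standard deviation.

Under $\pi_m$, the profile $(m,m)$ is an NE. Every other profile has $f\ge\epsilon/2$, and every profile $(0,j)$ has $f\ge1/2$. Apply Lemma 4 and (7) with $S_m=\{(m,m)\}$, $I_m=\{(0,m)\}$ and $q=1$. For some $m$, we get $R_T\ge cT^{2/3}$ with probability at least $1/4$ under $\pi_m$.

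After each entry is divided by its prior standard deviation, $\pi_m$ is uniform on a cube of side $1/2$ inside $[-3,3]^{162}$, and the GP prior is standard Gaussian. Hence the GP prior is at least $p'\pi_m$ for an absolute constant $p'>0$. Take $p=p'/4$. ∎
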